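# How Much Faster Is Federated EM? A Sharp Comparison with Centralized EM for Mixtures of Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a federated mixture of linear regressions, the $n$ samples of a client share one hidden label. Federated Expectation-Maximization (EM) uses this fact, whereas centralized EM gives every sample its own label. Existing evidence that the federated algorithm is faster compares upper bounds proved under separation assumptions. We compare the two algorithms directly, on the same arbitrary instance. Let $\rho_n$ and $\rho_1$ be their exact local contraction factors at the population level. In dimension at least two, for any number $K$ of components and any signal-to-noise ratio, we prove
$$\rho_n\le C\sqrt{1+n\log(1/\rho_1)}\;\rho_1^{\,n/4}$$
with an absolute constant $C$. The exponent $1/4$ and the square-root factor are both optimal. We also prove $\rho_n\le\rho_1^{c_Kn}$, so for fixed $K$ federation divides the iteration count by a factor of order at least $n$, however close the components are. Nevertheless, federated EM can be strictly slower, and we give an example. If the mixing weights are learned, this cannot happen in any regular finite mixture model.

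**Keywords:** Federated Learning, Expectation-Maximization, Linear Speedup, Missing Information, Mixture Models

## 1 Introduction

Clients in a federated system often fall into groups whose data follow different laws. The Federated Mixture of Linear Regressions (FMLR) is a basic model of this situation. Each of $m$ clients draws one of $K$ regression vectors and then generates $n$ samples from it.

There are two natural ways to run EM on such data. *Federated EM* computes one posterior label distribution per client. *Centralized EM* pools the $mn$ samples, forgets their owners, and computes one posterior per sample. An iteration of either algorithm is one pass over the data.

Li [Li24] and Tao, Chandak and Kulkarni [TCK24], following Reisizadeh, Gatmiry and Ozdaglar [RGO23], argue that the federated algorithm needs fewer iterations. They prove a convergence bound for well-separated components and set it beside a known bound for centralized EM. Two upper bounds, however, do not determine which algorithm is faster. Moreover, separation assumptions exclude the instances where EM is slowest and a speedup matters most. We therefore ask: ***On one and the same instance, how many centralized iterations is a federated iteration worth?***

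### 1.1 Main Results

We measure speed by the exact local contraction factor $\rho_n$ of population EM with $n$ samples per client. Centralized EM has factor $\rho_1$. None of our results assumes separation.

- **A sharp exchange rate.** For $d\ge2$, the worst possible $\rho_n$ given $t=n\log(1/\rho_1)$ has order $\sqrt{1+t}\,e^{-t/4}$, with absolute constants (Theorem 1). When $t$ is large, a federated iteration is thus worth at least about $n/4$ centralized ones, and $1/4$ cannot be improved.

- **Linear speedup on every instance.** For all $n$, including the range where both algorithms are slow, $\rho_n\le\rho_1^{c_Kn}$ (Theorem 2).

- **Federation can slow EM down.** There is a two-component model with $\rho_1<0.384$ and $\rho_2>0.392$ (Theorem 3).

- **Learning the weights prevents this.** If EM also updates the mixing weights, its rate is nonincreasing in $n$ for arbitrary component families. If it also learns each cluster's noise variance and covariate covariance, linear speedup holds with an explicit constant independent of $K$ (Theorem 4).

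Section 2 reviews earlier work. Section 3 defines the model and the rates, Section 4 states the theorems, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Related Work

### 2.1 Data Heterogeneity

Clustered federated learning fits one model to each group of clients [GCYR20]. For regression mixtures, [KSS+20] and [SXY22] design multi-stage methods that exploit the shared label.

The closest works analyze EM itself. For the symmetric two-component model, [RGO23] obtain a contraction factor exponentially small in $n$ once $n$ exceeds a threshold depending on the signal-to-noise ratio (SNR). For general $K$, [Li24] and [TCK24] give exponentially small one-step bounds when $\mathrm{SNR}\gtrsim\sqrt K$ and $n\gtrsim\log K$. These papers also treat finitely many clients and explicit initialization radii, which we do not. None of them bounds the federated rate in terms of the actual centralized rate.

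### 2.2 Mixture Models and EM Algorithm

Local guarantees for centralized EM on regression mixtures appear in [BWY17, KC20]. The local rate of EM equals the largest fraction of missing information [DLR77], and Proposition 1 is a special case of this fact. Bounding that rate by pairwise overlaps, as in Lemma 2, follows the approach of [MXJ00] for Gaussian mixtures. In random-effects models, the effect of group size on the rate is known to depend on the choice of missing data [MvD98].

We borrow two further ideas. The first is Turán's lemma [Naz93], which has been used to control nearly colliding nodes in super-resolution [BG21]. Interpolating test functions play a related role for Gaussian mixtures in [NLRH26]. The second is to obtain monotonicity from Hoeffding's variance bound [Hoe48], as in proofs that Fisher information is monotone in the central limit theorem [ABBN04, MB07]. To our knowledge, the comparisons in Theorems 1–4 are new.

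## 3 Problem Setup and EM Algorithm

### 3.1 Notation

- $K\ge2$ is the number of components, $d$ the dimension, and $n$ the number of samples per client.
- $\Theta^*=(\theta_1^*,\dots,\theta_K^*)$ are distinct vectors in $\mathbb R^d$.
- $\|\cdot\|$ is the Euclidean norm. For $V=(v_1,\dots,v_K)$, we set $\|V\|^2=\sum_k\|v_k\|^2$.
- $c,C$ are positive absolute constants, and $c_K,C_K$ depend only on $K$. They may change from line to line.

### 3.2 The FMLR model

**Assumption 1 (Gaussian model).** *A client observes $X\in\mathbb R^{n\times d}$ and $y=X\theta_Z^*+\varepsilon$. Here $Z$ is uniform on $[K]$, the entries of $X$ are i.i.d. $\mathcal N(0,1)$, and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. These three are independent.*

By rescaling we take $\sigma=1$. Let $p_\theta$ be the density of $\mathcal N(X\theta,I_n)$ at $y$, and put
$$p_k=p_{\theta_k^*},\qquad p=\sum_kp_k,\qquad w_k=p_k/p .$$
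An integral with no displayed variable is taken over $y$ with Lebesgue measure and over $X$ with its Gaussian law. We write $\mathbb E_\theta\psi=\int\psi\,p_\theta$ and $\mathbb E_k=\mathbb E_{\theta_k^*}$.

### 3.3 EM Algorithm

As in [Li24, TCK24], the algorithm updates the regression vectors and keeps the weights $1/K$ and the noise level at their true values. Its population version is $\Theta\mapsto M_n(\Theta)$, given by
$$\text{E-step: } w_k^\Theta=\frac{p_{\theta_k}}{\sum_lp_{\theta_l}},\qquad
\text{M-step: } M_n(\Theta)_k=\mathbb E[w_k^\Theta X^\top X]^{-1}\,\mathbb E[w_k^\Theta X^\top y].$$
Each pooled sample is marginally a draw from the model with $n=1$. Hence centralized EM, run on the same federated data, has population operator $M_1$.

For a direction $V$, define the scores $s_k=s_k(v_k)=\langle Xv_k,\,y-X\theta_k^*\rangle$ and the quadratic form
$$Q_n(V)=\int\frac{(\sum_kp_ks_k)^2}{p}.$$
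This is $K$ times the Fisher information of one client in direction $V$.

**Proposition 1 (Local rate).** *$\Theta^*$ is a fixed point of $M_n$. The Jacobian $J_n$ there is symmetric, and*
$$\langle V,J_nV\rangle=\|V\|^2-\frac{Q_n(V)}n=\frac1n\sum_{k<l}\int\frac{p_kp_l}{p}(s_k-s_l)^2. \tag{1}$$

Thus $0\preceq J_n\preceq I$. We define
$$\rho_n=\lambda_{\max}(J_n)=\limsup_{\Theta\to\Theta^*}\frac{\|M_n(\Theta)-\Theta^*\|}{\|\Theta-\Theta^*\|},\qquad \gamma_n=1-\rho_n,\qquad T_n=\frac1{\log(1/\rho_n)}.$$
Near the truth, $T_n$ is the number of iterations needed to shrink the error by a factor $e$ in the slowest direction.

**Proposition 2 (Two components).** *Let $K=2$. After a translation and a rotation, $\theta^*_1=-\theta_2^*=\mu e_1$. Put $a=(v_1-v_2)/\sqrt2$, $b=(v_1+v_2)/\sqrt2$ and $X_1=Xe_1$. With $\eta\sim\mathcal N(0,I_n)$ independent of $X$,*
$$\langle V,J_nV\rangle=\frac1n\,\mathbb E\Big[e^{-\mu^2\|X_1\|^2/2}\operatorname{sech}(\mu\langle X_1,\eta\rangle)\big(\langle Xa,\eta\rangle^2+\mu^2\langle Xb,X_1\rangle^2\big)\Big]. \tag{2}$$

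## 4 Main Results

Theorems 1–3 hold under Assumption 1. Let $\omega=1$ if $d\ge2$ and $\omega=3$ if $d=1$, and set
$$L=\frac1\omega\log\frac1{\rho_1},\qquad f(t)=\sqrt{1+t}\;e^{-t}.$$

**Theorem 1 (Sharp exchange rate).**

*(a) There is an absolute constant $C$ such that, for all $K,d,n$ and $\Theta^*$,*
$$\rho_n\le C\,f(nL/4).$$

*(b) For every $d$ and $t>0$ there is a sequence of two-component models, indexed by $n$, with $nL\to t$ and $\liminf_n\rho_n\ge f(t/4)/4$.*

In particular, $\rho_n\le1/2$ as soon as $n\ge CT_1$. The centralized iteration count is therefore, up to a constant, a client size that suffices for a constant federated iteration count. The quantities $K$, $d$, the SNR and the maximum separation enter only through $\rho_1$. The reason is that the centralized rate already limits how many components any ball can contain (Lemma 3).

Theorem 1 says nothing when $n\ll T_1$. In that range the components may form nested clusters at many scales, and pairwise overlaps no longer control the rate. The next result covers it.

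**Theorem 2 (Linear speedup).** *For every $K$ there is $c_K>0$ such that, for all $d,n$ and $\Theta^*$,*
$$1-\rho_n\ge c_K\min\{1,\;n(1-\rho_1)\}\qquad\text{and}\qquad\rho_n\le\rho_1^{\,c_Kn}.$$

The second inequality says that $T_n\le T_1/(c_Kn)$. By Theorem 1(b), the factor $n$ cannot be replaced by anything of larger order.

The first inequality also has a statistical meaning. By (1), $1/\gamma_n$ is the largest ratio of the Cramér–Rao variance with hidden labels to the variance with known labels. So this ratio is at most $C_K\max\{1,1/(n\gamma_1)\}$.

One might expect the exact inequality $\rho_n\le\rho_1$ as well. It is false.

**Theorem 3 (Federated EM can be slower).** *Let $d=1$, $K=2$ and $\theta_1^*=-\theta_2^*=1/\sqrt3$. Then $\rho_1<0.384$ and $\rho_2>0.392$.*

The slow federated direction shifts both regression vectors together. This moves clients from one cluster to the other, much as a change of weights would, and suggests letting EM learn the weights.

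Consider any parametric finite mixture in which $Z\sim\pi$, all $\pi_k>0$, and the observations $o_1,\dots,o_n$ are i.i.d. given $Z$. Treat $\pi$ as a free parameter. The complete-data scores at the truth form a finite-dimensional space
$$\mathcal S_n=\Big\{c_Z+\sum_{i=1}^ns_Z(o_i)\Big\}\subset L^2 .$$
Here $c$ ranges over all vectors with $\sum_k\pi_kc_k=0$. The tuple $(s_k)_k$ ranges over the one-sample scores of the component parameters, so each $s_k$ is centered given $Z=k$. The largest fraction of missing information is
$$\tilde\rho_n=1-\min_{0\ne S\in\mathcal S_n}\frac{\|\mathbb E[S\mid o_1,\dots,o_n]\|_2^2}{\|S\|_2^2}. \tag{3}$$
In a regular model this is the local rate of population EM [DLR77].

**Theorem 4 (Learned weights).**

*(a) In every such model, $\tilde\rho_1\ge\tilde\rho_2\ge\tilde\rho_3\ge\cdots$.*

*(b) In the FMLR model, suppose EM learns each cluster's weight, regression vector, noise variance and covariate covariance. If $\tilde\rho_1<1$, then*
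$$\frac{\tilde\rho_n}{1-\tilde\rho_n}\le\frac3{n+2}\cdot\frac{\tilde\rho_1}{1-\tilde\rho_1}.$$

The ratio $\rho/(1-\rho)$ differs from the iteration count $1/\log(1/\rho)$ by at most one. Part (b) is thus a linear speedup whose constant depends on nothing.

## 5 Conclusions and Discussions

Federated EM has a linear advantage over centralized EM without any separation condition. For $d\ge2$ and $n\gg T_1$, the worst-case exchange rate is asymptotically $n/4$. Exact monotonicity in $n$ can fail when the weights are fixed, and always holds when they are learned.

All of our statements concern population EM near the truth. They do not compare basins of attraction or errors with finitely many clients. We also do not know whether $c_K$ in Theorem 2 can be made absolute. Theorem 1 shows that it can when $n\ge CT_1$, and Theorem 4(b) gives the corresponding result when all parameters are learned.

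## References

[ABBN04] S. Artstein, K. Ball, F. Barthe, and A. Naor. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.*, 17, 2004.

[BG21] D. Batenkov and G. Goldman. Single-exponential bounds for the smallest singular value of Vandermonde matrices in the sub-Rayleigh regime. *Appl. Comput. Harmon. Anal.*, 55, 2021.

[BWY17] S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.*, 45, 2017.

[DLR77] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B*, 39, 1977.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[GCYR20] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.

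[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.

[KC20] J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. *AISTATS*, 2020.

[KSS+20] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

[Li24] C. J. Li. Enhancing federated learning efficiency: Accelerating Expectation-Maximization for non-IID data. Manuscript, October 2024.

[MB07] M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory*, 53, 2007.

[MvD98] X.-L. Meng and D. van Dyk. Fast EM-type implementations for mixed effects models. *J. Roy. Statist. Soc. B*, 60, 1998.

[MXJ00] J. Ma, L. Xu, and M. I. Jordan. Asymptotic convergence rate of the EM algorithm for Gaussian mixtures. *Neural Comput.*, 12, 2000.

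[Naz93] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5(4), 1993.

[NLRH26] H. Nguyen, D. Le, A. Rinaldo, and N. Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.

[RGO23] A. Reisizadeh, K. Gatmiry, and A. Ozdaglar. EM for mixture of linear regression with clustered data. arXiv:2308.11518, 2023.

[SXY22] L. Su, J. Xu, and P. Yang. Global convergence of federated learning for mixed regression. *NeurIPS*, 2022.

[TCK24] Z. Tao, R. Chandak, and S. Kulkarni. Fast convergence of a federated Expectation-Maximization algorithm. arXiv:2408.05819, 2024.

## A Proof of Propositions

### A.1 Proof of Proposition 1

Write
$$M_n(\Theta)_k-\theta_k^*=\Big(\int p\,w_k^\Theta X^\top X\Big)^{-1}\int p\,w_k^\Theta X^\top(y-X\theta_k^*).$$
At $\Theta^*$ we have $p\,w_k=p_k$, so the first integral is $nI$ and the second is zero. The derivative of $w_k^\Theta$ in direction $V$ is $w_k(s_k-\sum_lw_ls_l)$. Therefore
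$$\langle U,J_nV\rangle=\frac1n\int\sum_kp_k\,s_k(u_k)\Big(s_k(v_k)-\sum_lw_ls_l(v_l)\Big),$$
which is symmetric in $U$ and $V$. The first equality in (1) follows from $\mathbb E_ks_k^2=n\|v_k\|^2$. The second follows from
$$\sum_kw_ks_k^2-\Big(\sum_kw_ks_k\Big)^2=\sum_{k<l}w_kw_l(s_k-s_l)^2.\qquad\square$$

### A.2 Proof of Proposition 2

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. Then
$$\frac{p_1p_2}{p_1+p_2}=\frac{\varphi(y)\,e^{-\mu^2\|X_1\|^2/2}}{2\cosh(\mu\langle X_1,y\rangle)},\qquad s_1-s_2=\sqrt2\big(\langle Xa,y\rangle-\mu\langle Xb,X_1\rangle\big).$$
Substitute these into (1). The cross term is odd in $y$ and integrates to zero. $\square$

## B Proof of Theorem 1

Let $R_n(r)$ be the value of $\rho_n$ for two components at distance $r$ in $\mathbb R^d$. Put $h(r)=\frac12\log(1+r^2/4)$.

### B.1 Reduction to pairs

**Lemma 1.**

*(i) $R_n(r)\le4f(nh(r))$.*

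*(ii) $R_1(r)\ge(1+r^2)^{-\omega/2}$, and $R_1(r)=1-\omega r^2/2+O(r^4)$ as $r\to0$.*

*(iii) If $n\to\infty$ and $nr^2/4\to s$, then $\liminf R_n(r)\ge f(s/2)/4$.*

*Proof.* We use (2) with $\mu=r/2$, noting that $\|V\|^2=\|a\|^2+\|b\|^2$.

(i) Let $\tau=1/(1+\mu^2)$. The factor $e^{-\mu^2\|X_1\|^2/2}$ turns the law of $X_1$ into $\tau^{n/2}=e^{-nh(r)}$ times $\mathcal N(0,\tau I_n)$. Write $\tilde{\mathbb E}$ for expectation under this new law, and set the factor $e^{-nh(r)}$ aside.

Since $\operatorname{sech}\le1$, the $a$-term is at most $\tilde{\mathbb E}\|Xa\|^2/n\le\|a\|^2$. For the $b$-term we use
$$\mathbb E_\eta\operatorname{sech}(\mu\langle X_1,\eta\rangle)\le\frac{\sqrt{\pi/2}}{\mu\|X_1\|},\qquad \mathbb E[\langle Xb,X_1\rangle^2\mid X_1]=b_1^2\|X_1\|^4+(\|b\|^2-b_1^2)\|X_1\|^2 .$$
Both $\tilde{\mathbb E}\|X_1\|^3$ and $\tilde{\mathbb E}\|X_1\|$ are at most $\sqrt{3\tau}\,n^{3/2}$. Also $\mu^2\tau\le2h(r)$. So the $b$-term is at most $\sqrt{3\pi nh(r)}\,\|b\|^2$, which proves (i).

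(ii) Take $a=e_d$ and $b=0$, and use $\operatorname{sech}t\ge e^{-t^2/2}$. With $x\sim\mathcal N(0,I_d)$,
$$R_1(r)\ge\mathbb E\big[x_d^2\,e^{-\mu^2x_1^2/2}(1+\mu^2x_1^2)^{-3/2}\big]\ge\mathbb E\big[x_d^2\,e^{-2\mu^2x_1^2}\big]=(1+r^2)^{-\omega/2}.$$
As $\mu\to0$, the $b$-term is $O(\mu^2)\|b\|^2$. Taylor expansion shows that the $a$-term is
$$\|a\|^2-2\mu^2(\|a\|^2+2a_1^2)+O(\mu^4)\|a\|^2 .$$
Maximizing over $V$ gives the stated expansion.

(iii) Take $(a,b)=(e_1,0)$ and then $(0,e_1)$, again with $\operatorname{sech}t\ge e^{-t^2/2}$. Since $\|X_1\|^2/n\to1$ in probability, Fatou's lemma gives
$$\liminf R_n(r)\ge e^{-s/2}\max\big\{(1+s)^{-3/2},\;s(1+s)^{-1/2}\big\}\ge\tfrac14\sqrt{1+s}\;e^{-s/2}.\qquad\square$$

**Lemma 2.** *With $r_{kl}=\|\theta_k^*-\theta_l^*\|$,*
$$\max_{k\ne l}R_n(r_{kl})\le\rho_n\le\max_k\sum_{l\ne k}R_n(r_{kl}).$$

*Proof.* Both bounds use $p\ge p_k+p_l$. If $V$ is supported on $\{k,l\}$, then $Q_n(V)$ is at most its value in the two-component model. This gives the lower bound. For general $V$, the $(k,l)$ term of the last expression in (1) is at most $R_n(r_{kl})(\|v_k\|^2+\|v_l\|^2)$. Summing gives the upper bound. $\square$

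### B.2 Counting components

**Lemma 3.** *Let $N$ be the number of components in the closed ball of radius $r$ around $\theta_k^*$.*

*(i) If $r\le1/6$ and $N\ge2$, then $\gamma_1N\le Cr^2$.*

*(ii) For every $r$, $\;\gamma_1^4N\le Ce^{h(r)}$.*

*Proof.* Here $n=1$, the covariate is $x\in\mathbb R^d$, and $B$ is the set of indices in the ball.

(i) Choose $l\in B\setminus\{k\}$ and a unit vector $v$. Let $v_k=v$, $v_l=-v$, and let all other blocks be zero. With $u=\theta_k^*-\theta_l^*$,
$$p_ks_k+p_ls_l=\int_0^1\partial_u\partial_v\,p_{\theta_l^*+tu}\,dt .$$
The arithmetic–harmonic mean inequality gives $1/p\le N^{-2}\sum_{j\in B}1/p_j$. Every point of the segment is within $1/3$ of every $\theta_j^*$ with $j\in B$. By Jensen's inequality and Lemma 4,
$$2\gamma_1\le Q_1(V)\le Cr^2/N.$$

(ii) Testing $Q_1$ on a unit direction supported on one index $l$ gives
$$\gamma_1\le\mathbb E_l[w_ls_l^2]\le3(\mathbb E_lw_l)^{1/2},$$
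because $\mathbb E_ls_l^4=9$ and $w_l^2\le w_l$.

Let $q$ be the density of $\mathcal N(\langle x,\theta_k^*\rangle,1+2r^2)$. Since $\sum_lw_l=1$, some $l\in B$ satisfies $\int w_lq\le1/N$. Gaussian integration gives
$$\int\frac{p_l^2}q=\frac{1+2r^2}{\sqrt{1+4r^2-2r_{kl}^2}}\le\sqrt{1+2r^2}.$$
By Cauchy–Schwarz, $(\mathbb E_lw_l)^2\le\sqrt{1+2r^2}/N$. Hence $\gamma_1^4N\le81\sqrt{1+2r^2}\le Ce^{h(r)}$. $\square$

### B.3 Proof of part (a)

If $n=1$, then $\rho_1=e^{-\omega L}\le f(L/4)$. If $nL<1$, the claim follows from $\rho_n\le1$. So assume $n\ge2$ and $nL\ge1$. We will use
$$\gamma_1\ge1-e^{-L}\ge\tfrac12\min\{L,1\}. \tag{4}$$

Fix $k$. Order the distances from $\theta_k^*$ as $0=r_1<r_2\le\dots\le r_K$, and put $h_j=h(r_j)$. By Lemmas 1(i) and 2, it suffices to prove
$$\sum_{j\ge2}f(nh_j)\le Cf(nL/4). \tag{5}$$

Lemmas 1(ii) and 2 give $1+r_j^2\ge e^{2L}$ for $j\ge2$. Both $(1+r^2/4)^4$ and $4(1+r^2/4)$ are at least $1+r^2$. Therefore
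$$h_j\ge\max\{L/4,\;L-\log2\}\qquad(j\ge2). \tag{6}$$

We also have, for every $u>0$,
$$\sum_{j:\,h_j\ge u}f(nh_j)\le C\gamma_1^{-6}\sqrt{1+nu}\;e^{-(n-3/2)u}. \tag{7}$$
To see this, write
$$f(nh_j)=\Big[\sqrt{1+nh_j}\;e^{-(n-3/2)h_j}\Big]\,e^{-3h_j/2}.$$
The bracket is at most $C$ times its value at $u$, because $n-3/2\ge n/4$ and $1+nh_j\le(1+nu)(1+n(h_j-u))$. By Lemma 3(ii), the last factor is at most $C\gamma_1^{-6}j^{-3/2}$, which is summable.

Let $h_*=h(1/6)$, an absolute constant. There are three cases.

**Case $L\ge1$.** By (6), we may apply (7) to all $j\ge2$ with $u=L-\log2$. Here $\gamma_1\ge1/2$, and
$$(n-\tfrac32)u-\tfrac14nL=(n-2)(\tfrac34L-\log2)-\tfrac12\log2\ge-1 .$$
This gives (5).

**Case $2h_*\le L<1$.** Apply (7) to all $j\ge2$ with $u=L/4$. Here $\gamma_1\ge h_*$ and $e^{3u/2}\le e$, so (5) follows.

**Case $L<2h_*$.** By (4), $1/\gamma_1\le2/L\le2n$. By (7) with $u=h_*$, the terms with $r_j\ge1/6$ sum to at most
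$$Cn^7e^{-nh_*}\le Ce^{-nh_*/2}\le Cf(nL/4).$$
For the terms with $r_j<1/6$, Lemma 3(i) and (4) give $h_j\ge r_j^2/9\ge c_0jL$, where $c_0>0$ is absolute. Since $f$ is decreasing, (6) bounds each term with $j\le1/c_0$ by $f(nL/4)$. Since $f(t)\le e^{-t/2}$ and $nL\ge1$, the remaining terms sum to at most
$$\sum_{j>1/c_0}e^{-c_0jnL/2}\le Ce^{-nL/2}.$$
This proves (5). $\square$

### B.4 Proof of part (b)

Take two components at distance $r=\sqrt{2t/n}$. By Lemma 1(ii), $L=r^2/2+O(r^4)$, so $nL\to t$. Now apply Lemma 1(iii) with $s=t/2$. $\square$

## C Proof of Theorem 2

Fix $V$ with $\|V\|=1$. The centralized gap $\gamma_1$ provides a smooth function whose gradient at each $\theta_k^*$ is $v_k$. We localize this function at the federated resolution $n^{-1/2}$. Turán's lemma then yields a bounded frequency at which one client can detect $V$.

### C.1 Reductions

We may assume $\gamma_1>0$. Fisher information cannot decrease when samples are added, so $Q_n\ge Q_1$ and $\gamma_n\ge\gamma_1/n$. This proves the first inequality for $n<81K^2$. Assume from now on that $n\ge81K^2$, and put $\delta=n^{-1/2}$.

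We may also assume $d\le K$. Translate the components into a subspace $E$ of dimension at most $K-1$, and let $(e_i)$ be an orthonormal basis of $E^\perp$. The vectors $Xe_i$ are i.i.d. and centered, and no $p_k$ depends on them. Thus $Q_n$ splits into a form on $E^K$ and one identical form for each $e_i$. Keeping only one of these directions changes neither $\rho_n$ nor $\rho_1$.

### C.2 An interpolating function

In this step $p_k,w_k,s_k$ and $\mathbb E_\theta$ refer to one sample. Set
$$U=(I-J_1)^{-1}V,\qquad\psi=\sum_kw_ks_k(u_k),\qquad g(\theta)=\mathbb E_\theta\psi .$$
The function $g$ is smooth because $\psi$ has polynomial growth. For any $V'$, polarizing (1) gives
$$\sum_k\langle\nabla g(\theta_k^*),v_k'\rangle=\int\psi\sum_kp_ks_k(v'_k)=\langle(I-J_1)U,V'\rangle=\langle V,V'\rangle .$$
Hence $\nabla g(\theta_k^*)=v_k$. Moreover,
$$\sum_k\mathbb E_k\psi^2=Q_1(U)=\langle V,(I-J_1)^{-1}V\rangle\le1/\gamma_1 .$$
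By Cauchy–Schwarz and Lemma 4,
$$|\partial^\alpha g(\theta)|\le C_K\gamma_1^{-1/2}\qquad\text{if }1\le|\alpha|\le2K+1\text{ and }\min_k\|\theta-\theta_k^*\|\le\tfrac13. \tag{8}$$

### C.3 Localization

Let $z_k=\theta_k^*/\delta$. Join $k$ and $l$ when $\|z_k-z_l\|\le3$, and call the connected components of this graph *groups*. In each group $A$ choose one point $z_A$.

Fix a smooth function $\beta$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Define
$$\chi_A(z)=1-\prod_{k\in A}\big(1-\beta(z-z_k)\big),\qquad G(z)=\sum_A\chi_A(z)\big(g(\delta z)-g(\delta z_A)\big).$$
The function $\chi_A$ equals $1$ near the points of $A$ and $0$ near all other $z_l$. Therefore $\nabla G(z_k)=\delta v_k$.

The support of $\chi_A$ lies in the ball of radius $3K$ around $z_A$, and $3K\delta\le1/3$. Also $\|\nabla g(\delta z_A)\|\le1$. On this ball, (8) and Taylor's theorem bound the function $z\mapsto g(\delta z)-g(\delta z_A)$ and its derivatives up to order $2K+1$ by $C_KB$, where
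$$B=\delta+\delta^2\gamma_1^{-1/2}.$$
The same bounds hold for $G$, whose support has volume at most $C_K$. Integrating by parts, its Fourier transform satisfies
$$|\widehat G(\xi)|\le C_KB\,(1+\|\xi\|)^{-2K-1}.$$

### C.4 Finding a bounded frequency

Define
$$P(\xi)=\sum_k\langle v_k,\xi\rangle e^{i\langle\xi,z_k\rangle},\qquad P_*=\max_{\|\xi\|\le2}|P(\xi)| .$$
For a unit vector $e$, the function $t\mapsto P(te)/t$ is a sum of at most $K$ exponentials with real frequencies. Lemma 6 with the intervals $[1,2]\subset[0,2+t]$ gives
$$|P(\xi)|\le C_K(1+\|\xi\|)^KP_*\qquad\text{for all }\xi .$$
The constant does not depend on the positions $z_k$. By Fourier inversion and $d\le K$,
$$\delta=\sum_k\langle v_k,\nabla G(z_k)\rangle\le C_K\int_{\mathbb R^d}|\widehat G(\xi)|\,|P(\xi)|\,d\xi\le C_KBP_* .$$
Consequently
$$P_*^2\ge c_K(\delta/B)^2\ge c_K\min\{1,n\gamma_1\}. \tag{9}$$

### C.5 Testing with one client

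We return to $n$ samples. Choose $\|\xi\|\le2$ with $|P(\xi)|=P_*$. By Lemma 8 with $t=\sqrt n/3$, we have $X^\top X\succeq(n/4)I$ with probability at least $1/2$. For such an $X$, let $\zeta=X(X^\top X)^{-1}\xi/\delta$. Then $X^\top\zeta=\xi/\delta$ and $\|\zeta\|^2\le16$, and
$$\int e^{i\langle\zeta,y\rangle}p_\theta\,dy=e^{i\langle\xi,\theta\rangle/\delta}\,e^{-\|\zeta\|^2/2}.$$
Differentiate at $\theta_k^*$ in direction $v_k$ and sum over $k$. Cauchy–Schwarz and $\int p\,dy=K$ then give
$$nP_*^2e^{-16}\le\Big|\int e^{i\langle\zeta,y\rangle}\sum_kp_ks_k\,dy\Big|^2\le K\int\frac{(\sum_kp_ks_k)^2}p\,dy .$$
Averaging over $X$ yields $Q_n(V)/n\ge c_KP_*^2$. Together with (9), this proves the first inequality.

For the second, Theorem 1 provides an absolute $t_0\ge1$ such that $\rho_n\le e^{-nL/8}$ whenever $nL\ge t_0$. If $nL<t_0$, then (4) gives $\min\{1,n\gamma_1\}\ge nL/(2t_0)$, so $\rho_n\le e^{-\gamma_n}\le e^{-c_KnL}$. Finally, $e^{-L}\le\rho_1^{1/3}$. $\square$

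## D Proof of Theorem 3

For $d=1$, formula (2) reads $\alpha_na^2+\beta_nb^2$, so $\rho_n=\max\{\alpha_n,\beta_n\}$. Let $\chi_\nu$ be a chi variable with $\nu$ degrees of freedom, let $\eta\sim\mathcal N(0,1)$ be independent of it, and put
$$F(\nu)=\mathbb E\operatorname{sech}(\chi_\nu\eta/2).$$
We use the identities
$$\mathbb E[\chi_\nu^2\,\phi(\chi_\nu)]=\nu\,\mathbb E\phi(\chi_{\nu+2}),\qquad \mathbb E[e^{-\mu^2\chi_\nu^2/2}\phi(\chi_\nu)]=(1+\mu^2)^{-\nu/2}\,\mathbb E\phi\big(\chi_\nu/\sqrt{1+\mu^2}\big).$$
For $\mu^2=1/3$ we have $\mu/\sqrt{1+\mu^2}=1/2$. Therefore
$$\alpha_1=(\tfrac34)^{3/2}\,\mathbb E[\eta^2\operatorname{sech}(\chi_3\eta/2)],\qquad\beta_1=(\tfrac34)^{5/2}F(5),\qquad\beta_2=\tfrac9{16}F(6).$$

Let $t=\chi_3\eta$ and $\phi(t)=\operatorname{sech}(t/2)$. Gaussian integration by parts shows that $\mathbb E[(\eta^2-1)\phi(t)]$ and $\mathbb E[(\chi_3^2-3)\phi(t)]$ both equal $\mathbb E[t\phi'(t)]$. Thus
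$$\alpha_1=(\tfrac34)^{3/2}\big(3F(5)-2F(3)\big).$$

**Even arguments.** The characteristic function of $\chi_\nu\eta$ is $(1+u^2)^{-\nu/2}$. So $|\chi_4\eta|$ has density $(1+t)e^{-t}/2$, and $|\chi_6\eta|$ has density $(3+3t+t^2)e^{-t}/8$. Expanding $\operatorname{sech}$ as a geometric series gives
$$I_j:=\int_0^\infty t^je^{-t}\operatorname{sech}(t/2)\,dt=2^{j+2}j!\sum_{i\ge0}\frac{(-1)^i}{(2i+3)^{j+1}}.$$
Hence $I_0=4-\pi$, $I_1=8(1-\mathcal G)$ and $I_2=32-\pi^3$, where $\mathcal G=0.9159655\ldots$ is Catalan's constant. It follows that
$$F(4)=\frac{I_0+I_1}2=0.76534\ldots,\qquad F(6)=\frac{3I_0+3I_1+I_2}8=0.69822\ldots$$

**Odd arguments.** The function $\operatorname{sech}(t/2)$ is the characteristic function of a scaled hyperbolic secant variable $W$. So $F(\nu)=\mathbb E(1+W^2)^{-\nu/2}$, which is log-convex in $\nu$. This gives
$$F(5)\le\sqrt{F(4)F(6)}<0.7311,\qquad F(3)\ge F(4)^2/F(5)>0.8011 .$$

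Substituting, we obtain $\alpha_1<0.384$, $\beta_1<0.357$ and $\beta_2>0.392$. $\square$

## E Proof of Theorem 4

Put $\kappa_n=\tilde\rho_n/(1-\tilde\rho_n)$. By Lemma 5, bounding $\kappa_N$ amounts to approximating each complete-data score by an observable statistic. We construct that statistic from one for a smaller client.

### E.1 Proof of part (a)

Let $N>n$. We may assume $\tilde\rho_n<1$. Given $S=c_Z+\sum_{i\le N}s_Z(o_i)$, define
$$S'=c_Z+\frac Nn\sum_{i\le n}s_Z(o_i)\in\mathcal S_n .$$
The summands are orthogonal, so $\|S'\|_2^2\le(N/n)\|S\|_2^2$. Let $\Psi'$ be the statistic that Lemma 5(i) assigns to $S'$, and let $D'=\Psi'-S'$. Both are symmetric in the observations, and
$$\|D'\|_2^2\le\kappa_n\frac Nn\|S\|_2^2. \tag{10}$$

The variable $D'$ is centered and orthogonal to every centered function of $Z$. Hence $\mathbb E[D'\mid Z]=0$. This is the step that needs the weights to be learned.

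Let $\Psi$ be the average of $\Psi'$ over all $n$-element subsets of the $N$ observations. The same average of $S'$ is $S$, so $D=\Psi-S$ is the average of $D'$.

Each copy of $D'$ is orthogonal to $\mathcal S_N$. Indeed, it is orthogonal to the scores of its own subset, and the remaining scores are centered and independent of it given $Z$. So $D\perp\mathcal S_N$.

Lemma 7, applied conditionally on $Z$, and (10) give
$$\|D\|_2^2\le\frac nN\|D'\|_2^2\le\kappa_n\|S\|_2^2 .$$
By Lemma 5(ii), $\kappa_N\le\kappa_n$. $\square$

### E.2 Proof of part (b)

Given $Z=k$, the observation $o=(x,y)$ is $\mathcal N(0,\Sigma_k)$. The learned component parameters are equivalent to an unrestricted positive definite $\Sigma_k$. The scores $s_k$ therefore range over all centered quadratic forms in $o$, separately for each $k$.

Construct $S'$, $\Psi'$ and $D'$ as above with $n=1$. All densities and scores are even in $o$, so $D'$ is even. Given $Z=k$, it is orthogonal to constants and to quadratic forms. Its Hermite expansion under $\mathcal N(0,\Sigma_k)$ thus contains only even degrees $j\ge4$.

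Let $u$ be uniform on the unit sphere of $\mathbb R^N$, and set $o_u=\sum_iu_io_i$. Define $\Psi=\mathbb E_u\Psi'(o_u)$. Since $\mathbb E_u[o_uo_u^\top]=N^{-1}\sum_io_io_i^\top$, the same average of $S'$ is $S$. Hence
$$D:=\Psi-S=\mathbb E_uD'(Z,o_u).$$
Substituting $o_u$ preserves Hermite degrees, so $D\perp\mathcal S_N$.

Let $u'$ be an independent copy of $u$. Given $Z=k$ and $u,u'$, the vectors $o_u$ and $o_{u'}$ are $\mathcal N(0,\Sigma_k)$ with correlation $\langle u,u'\rangle$. By Mehler's formula, averaging multiplies the squared norm of the degree-$j$ part by
$$\mathbb E\langle u,u'\rangle^j\le\mathbb E\langle u,u'\rangle^4=\frac3{N(N+2)} .$$
With (10), this gives $\|D\|_2^2\le\frac{3\kappa_1}{N+2}\|S\|_2^2$. Lemma 5(ii) completes the proof. $\square$

## F Auxiliary Lemmas

**Lemma 4.** *Let $n=1$ and $\|\theta-\theta'\|\le1/3$. For unit vectors $u_1,\dots,u_j$,*
$$\int\frac{(\partial_{u_1}\cdots\partial_{u_j}p_\theta)^2}{p_{\theta'}}\le C_j,$$
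*where $C_j$ depends only on $j$.*

*Proof.* The derivative equals $Hp_\theta$, where $H=\mathrm{He}_j(y-\langle x,\theta\rangle)\prod_i\langle x,u_i\rangle$ and $\mathrm{He}_j$ is the $j$th Hermite polynomial. By Cauchy–Schwarz, the integral is at most
$$(\mathbb E_\theta H^4)^{1/2}\,\big(\mathbb E_\theta(p_\theta/p_{\theta'})^2\big)^{1/2}.$$
Hölder's inequality bounds the first factor in terms of $j$. For the second,
$$\mathbb E_\theta(p_\theta/p_{\theta'})^2=\mathbb E\,e^{3\langle x,\theta-\theta'\rangle^2}\le\sqrt3.\qquad\square$$

The next lemma is the usual Cramér–Rao duality. A variable is *observable* if it is a function of $o_1,\dots,o_n$. Let $\Pi$ be conditional expectation given these observations.

**Lemma 5.**

*(i) Suppose $\tilde\rho_n<1$. For each $S\in\mathcal S_n$ there is $\Psi\in\Pi\mathcal S_n$ with $\Psi-S\perp\mathcal S_n$ and $\|\Psi-S\|_2^2\le\kappa_n\|S\|_2^2$.*

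*(ii) Suppose each $S\in\mathcal S_n$ has an observable $\Psi$ with $\Psi-S\perp\mathcal S_n$ and $\|\Psi-S\|_2^2\le\kappa\|S\|_2^2$. Then $\kappa_n\le\kappa$.*

*Proof.* (i) Let $A:\mathcal S_n\to\mathcal S_n$ be $\Pi$ followed by orthogonal projection onto $\mathcal S_n$. It is self-adjoint, and by (3) its least eigenvalue is $1-\tilde\rho_n$. The variable $\Psi=\Pi A^{-1}S$ has projection $S$, and
$$\|\Psi\|_2^2=\langle S,A^{-1}S\rangle\le(1+\kappa_n)\|S\|_2^2.$$
Now apply Pythagoras' theorem.

(ii) We have
$$\|S\|_2^2=\langle\Psi,S\rangle=\langle\Psi,\Pi S\rangle\le\sqrt{1+\kappa}\,\|S\|_2\,\|\Pi S\|_2.$$
So $1-\tilde\rho_n\ge1/(1+\kappa)$. $\square$

The last three results are quoted from the literature.

**Lemma 6 (Turán's lemma [Naz93]).** *Let $q(t)=\sum_{k=1}^Ka_ke^{i\lambda_kt}$ with $a_k\in\mathbb C$ and $\lambda_k\in\mathbb R$. For bounded intervals $E\subset I$ of positive length,*
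$$\sup_I|q|\le\big(C|I|/|E|\big)^{K-1}\sup_E|q| .$$

**Lemma 7 ([Hoe48]).** *Let $D$ be a symmetric square-integrable function of $n$ i.i.d. variables. Its average over all $n$-element subsets of $N\ge n$ such variables has variance at most $(n/N)\operatorname{Var}D$.*

**Lemma 8 ([DS01]).** *Let $X\in\mathbb R^{n\times d}$ have i.i.d. standard Gaussian entries, with $n\ge d$. For $t>0$, its least singular value is at least $\sqrt n-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$.*
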